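\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\topset}{\mathrm{top}}
\newcommand{\calT}{\mathcal{T}}

\title{Frequency Matrices from Top Sets:\\ A Short Proof for the Mallows Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boehmer et al.\ (NeurIPS-2022) proved that the frequency matrix of a Mallows distribution over $m$ candidates can be computed with polynomially many arithmetic operations. We give a simpler proof, which rests on a single bijection: exchanging two candidates that are neighbors in the central vote. It uses no sampling procedure, no recursion on the number of candidates, and no formula for the normalizing constant. It yields an explicit expression for the matrix and an algorithm with $O(m^2)$ operations. We also give short derivations of their results for group-separable and single-peaked votes.
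\end{abstract}

\section{Introduction}

Experiments on voting rules often use randomly generated votes, so it is useful to know how the common generators relate to each other. The ``map of elections'' of \citet{szufa} compares elections by how often each candidate takes each position. \citet{boehmer} carried this idea over to vote distributions. To do so, they had to find the \emph{frequency matrix} of each distribution, that is, the probabilities of all candidate--position pairs. They obtained formulas or algorithms for group-separable votes, for the single-peaked models of \citet{walsh} and \citet{conitzer}, and for the model of \citet{mallows}. We regard the last result (their Theorem~3.8) as the main one, since most points on their map and all the models that they fit to data depend on it. It says that the Mallows matrix is computable with polynomially many operations.

Their proof inserts the candidates one at a time and counts the votes at each swap distance from the central one. The simplest earlier proof that we know also inserts candidates, but tracks probabilities instead of counts. It is the dynamic program over the repeated insertion model of \citet{doignon}; see the work of \citet{ping} and, for more general queries, that of \citet{kenig}. One can also extract the matrix from the exact law of the Mallows height function \citep{starr,bufetov}, at the price of more $q$-combinatorics.

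\myparagraph{Our Contribution.}
We look at the \emph{unordered set} of candidates in the top $t$ positions. Its distribution can be read off the definition of the Mallows model, and it determines the matrix. For the central vote $c_1 \succ \cdots \succ c_m$ and dispersion $\phi>0$, we get
\[
  \prob[\,c_j \text{ is not among the top } t\,]
  = \frac{\text{coefficient of } x^t \text{ in } \prod_{k \neq j}(1+\phi^k x)}
         {\text{coefficient of } x^t \text{ in } \prod_{k}(1+\phi^k x)} .
\]
This proves the theorem in full, and with $O(m^2)$ operations, a constant number per entry. The proof is in Section~\ref{sec:mallows} and invokes no earlier result; in Section~\ref{sec:comparison} we compare it with the insertion proofs. Sections~\ref{sec:gs} and~\ref{sec:sp}, on which it does not depend, cover the other frequency matrices of \citet{boehmer}. There we mostly condense their arguments.

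The ingredients of the Mallows proof are known separately. The law of the top set appears in the work of \citet{awasthi} for $t \le 3$, and in that of \citet[Lemma~11]{song}, who derive it for all $t$ from a sequential sampler. The exchange by which we obtain it is the $q$-exchangeability argument of \citet[Proposition~2.5]{gnedin}. The same law on sets is the steady state of an exclusion process, whose marginals were computed by \citet{sandow}. It is also a case of conditional Poisson sampling, where ratios of coefficients such as the one above are standard \citep{chen}. Our contribution is the observation that these ideas replace the whole insertion argument. We are not aware of an earlier derivation of the frequency matrix along these lines.

\section{Preliminaries}

Let $[m] = \{1, \ldots, m\}$. For a polynomial $P$, we denote its coefficient of $x^t$ by $[x^t]P$. We set $\binom{n}{k} = 0$ unless $0 \le k \le n$.

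\myparagraph{Votes.}
The candidates are $c_1, \ldots, c_m$. A \emph{vote} $v$ is a linear order on them, and $\pos_v(c) \in [m]$ is the position of $c$ in $v$, counted from the top. The \emph{swap distance} $\kappa(u,v)$ is the number of pairs of candidates that $u$ and $v$ order differently (equivalently, the least number of adjacent swaps that turns $u$ into $v$).

\myparagraph{Frequency Matrices.}
If $v$ is drawn from a distribution over votes, then the \emph{frequency matrix} of this distribution has the entry $\prob[\pos_v(c_j) = i]$ in row $i$ and column $j$.

\section{Frequency Matrices for Vote Distributions}

\subsection{Setup}

For $0 \le t \le m$, the \emph{top set} $\topset_t(v) = \{k : \pos_v(c_k) \le t\}$ consists of the indices of the $t$ best candidates in $v$. The distributions of the top sets determine the frequency matrix, because
\begin{equation}\label{eq:diff}
  \prob[\pos_v(c_j) = i] = \prob[j \notin \topset_{i-1}(v)] - \prob[j \notin \topset_i(v)].
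\end{equation}
We use top sets for all the models except the first one.

\subsection{Group-Separable Elections}\label{sec:gs}

Let $\calT$ be a rooted ordered tree whose leaves are the candidates. Reversing the order of the children at some nodes and reading the leaves from left to right gives a vote. The \emph{group-separable distribution} of $\calT$ is uniform over such votes. Different choices at the nodes with at least two children give different votes, so we may reverse each internal node independently with probability $\frac12$.

The tree is \emph{flat} if it has one internal node, and \emph{balanced} if it is a perfect binary tree. It is a \emph{caterpillar} if its internal nodes are $y_1, \ldots, y_{m-1}$ and each $y_k$ has left child $c_k$ and right child $y_{k+1}$, where $y_m = c_m$. In each case the leaves initially read $c_1, \ldots, c_m$.

\begin{proposition}[{\citealp[Theorems~3.1 and~3.2]{boehmer}}]
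For every tree $\calT$, the frequency matrix is computable with a number of operations polynomial in the size of $\calT$. If $\calT$ is flat, the matrix is the average of the identity matrix and its mirror image. If $\calT$ is balanced, all its entries are $1/m$. If $\calT$ is a caterpillar, then
\[
  \prob[\pos_v(c_j) = i] = \frac{1}{2^j}\left(\binom{j-1}{i-1} + \binom{j-1}{i-1-(m-j)}\right).
\]
\end{proposition}

\begin{proof}
Fix $c_j$. For a proper ancestor $y$ of $c_j$, let $\ell_y$ and $r_y$ count the leaves below $y$ that lie to the left and to the right of the child subtree containing $c_j$. The coin at $y$ decides which of these two groups precedes $c_j$, and every other candidate is in exactly one group. By independence,
\[
  \sum_{i=1}^m \prob[\pos_v(c_j) = i]\, x^{i-1} = \prod_{y} \frac{x^{\ell_y} + x^{r_y}}{2}.
\]
Expanding the product takes $O(m)$ operations per factor. It equals $\frac12(x^{j-1} + x^{m-j})$ for the flat tree, $\prod_{0 \le k < \log_2 m} \frac12(1 + x^{2^k}) = \frac1m(1 + x + \cdots + x^{m-1})$ for the balanced tree, and $2^{-j}(1+x)^{j-1}(1 + x^{m-j})$ for the caterpillar.
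\end{proof}

\subsection{Single-Peaked Elections}\label{sec:sp}

A vote is \emph{single-peaked} (on the axis $c_1, \ldots, c_m$) if all its top sets are intervals of integers. The \emph{Walsh distribution} is uniform over these votes. \citet{boehmer} obtain its matrix through a bijection with caterpillar votes, but one can read it directly from the bottom-up sampler of \citet{walsh}.

\begin{proposition}[{\citealp[Corollary~3.5]{boehmer}}]
Under the Walsh distribution,
\[
  \prob[\pos_v(c_j) = i] = \frac{1}{2^{m-i+1}}\left(\binom{m-i}{j-1} + \binom{m-i}{j-i}\right).
\]
\end{proposition}

\begin{proof}
A single-peaked vote arises by giving positions $m, m-1, \ldots, 2$, in turn, to the left or the right end of the remaining interval. It determines these choices, so they are independent and fair. Hence $\topset_i(v) = \{L+1, \ldots, L+i\}$, where $L$ is binomial with parameters $m-i$ and $\frac12$. Position $i$ then goes to $c_{L+1}$ or to $c_{L+i}$ by a fair coin (for $i=1$ the two coincide).
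\end{proof}

The \emph{Conitzer distribution} builds a vote from the top. Its first candidate is uniformly random, and the interval of ranked candidates then grows by one at each step. A fair coin selects the side whenever both sides are available.

\begin{proposition}[{\citealp[Theorem~3.6]{boehmer}}]
Under the Conitzer distribution, columns $j$ and $m-j+1$ of the frequency matrix are equal, and for $j \le m/2$ we have
\[
  2m \cdot \prob[\pos_v(c_j) = i] =
  \begin{cases}
    2     & \text{if } i < j,\\
    j+1   & \text{if } i = j,\\
    1     & \text{if } j < i < m-j+1,\\
    m-j+1 & \text{if } i = m-j+1,\\
    0     & \text{if } i > m-j+1.
  \end{cases}
\]
\end{proposition}

\begin{proof}
The first claim follows by reflecting the axis. Let $1 \le t < m$. A $t$-element interval that avoids $1$ and $m$ is the top set with probability $1/m$, since each sequence of $t-1$ coin tosses produces it from exactly one first candidate. There are $m-t-1$ such inner intervals, so by symmetry each of the two outer ones has probability $(t+1)/(2m)$.

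If $t < j$, then $j$ lies in $t$ inner intervals and in no outer one. If $j \le t \le m-j$, it lies in $j-1$ inner intervals and in one outer one. If $t > m-j$, it lies in all of them. Thus $2m \cdot \prob[j \in \topset_t(v)]$ is $2t$, $t+2j-1$, or $2m$, respectively, and this also holds for $t=0$ and $t=m$. Now take consecutive differences.
\end{proof}

\subsection{Mallows Model}\label{sec:mallows}

The \emph{Mallows distribution} with central vote $v^*$ and dispersion $\phi \in [0,1]$ gives each vote $v$ a probability proportional to $\phi^{\kappa(v,v^*)}$. We name the candidates so that $v^*$ is $c_1 \succ \cdots \succ c_m$. For $\phi = 0$ only $v^*$ is ever drawn, and the frequency matrix is the identity. All other cases are covered by the next theorem.

\begin{theorem}\label{thm:main}
Let $\phi > 0$, $P(x) = \prod_{k=1}^m (1 + \phi^k x)$, and $P_j(x) = P(x)/(1+\phi^j x)$. Under the Mallows distribution, for all $j \in [m]$ and $0 \le t \le m$,
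\begin{equation}\label{eq:main}
  \prob[j \notin \topset_t(v)] = \frac{[x^t]P_j}{[x^t]P}.
\end{equation}
Consequently, the frequency matrix can be computed with $O(m^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $S \subseteq [m]$ have $t$ elements, and let $S' \subseteq [m]$ arise from it by replacing some $k \in S$ with $k+1 \notin S$. Exchanging $c_k$ and $c_{k+1}$ is a bijection from the votes with top set $S$ to those with top set $S'$. It adds exactly $1$ to the distance from $v^*$: this pair becomes inverted, and $v^*$ compares every other candidate with $c_k$ and with $c_{k+1}$ in the same way. So raising an element of the top set by $1$ multiplies the probability of the set by $\phi$. Every $t$-element set is reached from $[t]$ by such steps (move the largest element into place first, and so on). Therefore $\prob[\topset_t(v) = S]$ is proportional to $\prod_{k \in S} \phi^k$. These weights sum to $[x^t]P$ over all $t$-element sets, and to $[x^t]P_j$ over those that avoid $j$. This proves~\eqref{eq:main}.

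Multiplying or dividing a polynomial of degree at most $m$ by a linear factor takes $O(m)$ operations. With $m$ multiplications and $m$ divisions we get $P, P_1, \ldots, P_m$, and then \eqref{eq:diff} and \eqref{eq:main} give each entry of the matrix in three operations.
\end{proof}

\begin{example}
Let $m = 3$ and $s = 1 + \phi + \phi^2$. Then $P = 1 + \phi s x + \phi^3 s x^2 + \phi^6 x^3$ and $P_2 = 1 + (\phi + \phi^3)x + \phi^4 x^2$. The probability that $c_2$ is ranked second is thus $(1+\phi^2)/s - \phi/s$. Indeed, this event consists of $v^*$ and its reverse, whose total probability is $(1+\phi^3)/((1+\phi)s) = (1 - \phi + \phi^2)/s$.
\end{example}

Like the original result, Theorem~\ref{thm:main} counts arithmetic operations. The next two remarks concern implementation and are not needed for it.

\begin{remark}
Each coefficient in the computation is a sum of at most $2^m$ powers of $\phi$, with exponents at most $m(m+1)/2$. For rational $\phi$, the exact matrix is therefore computable in polynomial time in the bit model too.
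\end{remark}

\begin{remark}
A single column takes only $O(m)$ operations. Fix $j$ and let $h_t$ be the probability in~\eqref{eq:main}. Put $s_n = 1 + \phi + \cdots + \phi^{n-1}$. The $q$-binomial theorem states that $[x^t]P = \phi^{t(t+1)/2}\prod_{k=1}^t s_{m-k+1}/s_k$. Comparing coefficients in $P = (1+\phi^j x)P_j$ now gives
\[
  h_t = 1 - \rho_t h_{t-1}, \qquad \text{where } \rho_t = \phi^{j-t}\,\frac{s_t}{s_{m-t+1}} \text{ and } t \in [m].
\]
This is the density recursion of \citet[Eq.~(17)]{sandow} in our notation. A step with $\rho_t > 1$ magnifies rounding errors. However, $\rho_t$ increases with $t$, so in floating point one can go up from $h_0 = 1$ while $\rho_t \le 1$, and down from $h_m = 0$ for the remaining values. Then no step magnifies the absolute error that it inherits.
\end{remark}

\section{Comparison with the Insertion Proofs}\label{sec:comparison}

\citet{boehmer} first count the votes at each swap distance by one recurrence. They use these counts as boundary values of a second recurrence, which is indexed by the number of candidates, the distance, a candidate, and a position. Finally, they sum over the distances and normalize. Their table has $\Theta(m^5)$ entries.

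The proof through the repeated insertion model is shorter. One first shows that a Mallows vote over $n$ candidates arises from one over $n-1$ candidates by independently inserting $c_n$ in position $\ell$ with probability $\phi^{n-\ell}/s_n$. Next, one distinguishes whether $c_j$ is the new candidate, stays in place, or is pushed down, and sums over the relevant values of $\ell$. For the probability $f_n(j,i)$ that $c_j$ takes position $i$ among $n$ candidates, this gives
\[
  f_n(n,i) = \frac{\phi^{n-i}}{s_n}, \qquad
  f_n(j,i) = \frac{s_{n-i}\, f_{n-1}(j,i) + \phi^{n-i+1} s_{i-1}\, f_{n-1}(j,i-1)}{s_n} \quad (j < n),
\]
where out-of-range terms are zero. The table has $\Theta(m^3)$ entries, since it holds the matrices for all $n \le m$.

The proof of Theorem~\ref{thm:main} has no sampler to justify, no cases to distinguish, and no recurrence to derive. It never leaves the given candidate set, and all it uses about the distribution is that one exchange multiplies a probability by $\phi$. It ends in a formula, from which the faster algorithm follows at once. What the insertion proof offers in return is that it also applies to insertion models other than that of Mallows.

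\section{Summary}

Under the Mallows model, the probability of a top set is proportional to a product with one factor per member. We have seen that this fact follows from one exchange of candidates, and that it gives the frequency matrix explicitly and with $O(m^2)$ operations. Top sets also give the matrices of the two single-peaked models, while a product over ancestors handles the group-separable ones. A natural next question is which other vote distributions have top sets with an equally simple law.

\end{document}
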